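\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\title{Exceedance sets and force of centrality for sparsely observed Gaussian functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing theory for exceedance analysis of functional data requires enough measurements to reconstruct every trajectory. We show that two noisy measurements per subject can suffice. We consider Gaussian trajectories on an interval with smoothness $\nu>1$, whose covariance dominates a multiple of the Mat\'ern kernel of the same smoothness. Our main result is a normal comparison inequality in total variation: the law of the entire exceedance set at any threshold is a Lipschitz function of the mean and covariance, in norms with slightly more than one derivative in each argument. This holds even when the laws of the trajectories are mutually singular. For $n$ subjects, each observed at $N\ge2$ random times with a smooth density, and a mean that is linear in Euclidean covariates, we then estimate the conditional law of the exceedance set and the conditional force of centrality. For total variation integrated over thresholds, and for the integrated relative error of the force of centrality at matched quantiles, the minimax rate is $n^{-1/2}+(nN)^{-(\nu-1)/(2\nu+1)}$ up to a logarithmic factor. If Gaussianity is dropped, neither target is identifiable for fixed $N$.
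\end{abstract}

\section{Introduction}
\label{sec:intro}

The exceedance set of a trajectory consists of the times at which it lies above a threshold. For a temperature curve, this set tells how many heat waves occurred, when they began and how long they lasted. \citet{chang} studied its size, as a function of the threshold, for wearable device data. \citet{kzm} treated this function as a survival function and related it to covariates through Fr\'echet regression \citep{pm}. They called the associated hazard function the force of centrality. \citet{kl} obtain conditional exceedance summaries from random forests.

The method of \citet{kzm} first reconstructs each of $n$ trajectories from its $N$ noisy measurements. Their bound for global Fr\'echet regression is of order $n^{-1/2}+\{\log(nN)/N\}^{2/5}$, and its second term does not decrease when subjects are added. Their rate for the force of centrality concerns single trajectories with bounded exceedance densities. This condition excludes interior peaks of a twice differentiable curve, and no rate is given for the conditional force of centrality. In contrast, mean and covariance functions can be estimated with bounded $N$ by pooling subjects \citep{ymw}, and the transition from sparse to dense designs is well understood for these targets \citep{cy,zw}. We ask whether pooling also recovers exceedance behavior when no individual exceedance set can be recovered.

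Some structure is necessary (Proposition~\ref{prop:nonid}). We assume Gaussian trajectories, the usual working model for sparse functional data. The mean and covariance are unknown, with smoothness $\nu>1$ and $2\nu$, and the covariance dominates a multiple of the Mat\'ern kernel of order $\nu$. No stationarity is required. Even in this model, consistency of the estimated mean and covariance does not settle the question. The fitted and true processes can be mutually singular, the events of interest are discontinuous in the path, and the force of centrality involves a derivative of the target distribution.

Theorem~\ref{thm:tv} resolves these difficulties. It bounds the total variation distance between the laws of two exceedance sets by a constant times a H\"older distance between the means and covariances. The same bound holds for the force of centrality, with no loss from differentiation (Corollary~\ref{cor:force}). For a linear regression model with a smooth random design, Theorems~\ref{thm:upper} and~\ref{thm:lower} then determine the minimax rate for both targets, up to a logarithmic factor, for all $N\ge2$.

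The closest probabilistic results are the normal comparison inequalities that originate with \citet{plackett}, \citet{slepian} and \citet{berman64}. These have been developed for maxima \citep{piterbarg,cck} and for topological events of smooth fields \citep{bmr}. Such events are typically insensitive to small displacements of the crossing points. A total variation bound must cover events that depend arbitrarily on the crossing points, and we are not aware of an earlier bound of this kind for mutually singular smooth processes. We start from the same Gaussian interpolation formula as these authors. We combine it with log-concavity of orthant probabilities \citep{prekopa} and with a bound on the Fisher information carried by the signs of a path. On the statistical side, \citet{bigot} and \citet{peng} estimate Wasserstein barycenters from samples drawn from each unit's distribution, the latter under sparse sampling.

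Section~\ref{sec:sets} states the comparison inequality and Section~\ref{sec:cond} applies it to conditional exceedance. Estimators and their rates are in Section~\ref{sec:est}, and Section~\ref{sec:disc} discusses limitations. The Supplement that follows contains all proofs.

\section{Exceedance sets of Gaussian functional data}
\label{sec:sets}

Let $Y$ be a continuous process on $\T=[0,1]$ and let $\lambda$ be Lebesgue measure. In the notation of \citet{kzm}, the exceedance set, exceedance function and exceedance distribution function are
\[
\Delta_Y(u)=\{t\in\T:Y(t)\ge u\},\qquad S_Y(u)=\lambda(\Delta_Y(u)),\qquad F_Y=1-S_Y,
\]
and $Q_Y=F_Y^{-1}$ is the exceedance quantile function. We write $\Pi_Y(u)$ for the law of the random closed set $\Delta_Y(u)$, and $\tv(\Pi,\Pi')=\sup_A|\Pi(A)-\Pi'(A)|$.

Let $\mathcal C^\rho=B^\rho_{\infty,\infty}$ be the H\"older--Zygmund space on $\T$ or $\T^2$, with a norm that dominates the supremum norm. For noninteger $\rho$ this is the ordinary H\"older space. The Mat\'ern kernel of order $\nu$ is
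\[
\Gamma_\nu(s,t)=\frac1{2\pi}\int_\R \cos\{\omega(s-t)\}\,(1+\omega^2)^{-\nu-1/2}\diff\omega .
\]
Fix $\nu>1$ and $L\ge1$.

\begin{assumption}\label{asm:gauss}
The process is Gaussian. Its mean $m$ and covariance $\Gamma$ satisfy $\|m\|_{\mathcal C^\nu}\le L$ and $\|\Gamma\|_{\mathcal C^{2\nu}}\le L$, and the kernel $\Gamma-L^{-1}\Gamma_\nu$ is nonnegative definite.
\end{assumption}

The paths are then H\"older smooth of every order below $\nu$, and in particular continuously differentiable. They may have any number of peaks. The last condition requires random variation at every time scale. For suitable $L$, the assumption covers Mat\'ern processes with any range and variance, their smooth time deformations and products with smooth positive functions, and sums of these with independent smoother Gaussian components.

For $0<\alpha\le1$, let $\|\cdot\|_\alpha$ be the supremum norm plus the H\"older seminorm of order $\alpha$. For functions $g$ on $\T$ and $H$ on $\T^2$, put
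\[
\|g\|_{1,\alpha}=\max_{i\in\{0,1\}}\|g^{(i)}\|_\alpha,\qquad
\|H\|_{1,\alpha}=\max_{i,j\in\{0,1\}}\|\partial_s^i\partial_t^jH\|_\alpha .
\]

\begin{theorem}\label{thm:tv}
There are constants $C=C(\nu,L)$ and $a=a(\nu)$ with the following property. If $Y$ and $\tilde Y$ satisfy Assumption~\ref{asm:gauss} with parameters $(m,\Gamma)$ and $(\tilde m,\tilde\Gamma)$, then for every $\alpha\in(0,1]$,
\begin{multline*}
\sup_{u\in\R}\tv\{\Pi_Y(u),\Pi_{\tilde Y}(u)\}+\int_\R\tv\{\Pi_Y(u),\Pi_{\tilde Y}(u)\}\diff u\\
\le C\alpha^{-a}\bigl(\|m-\tilde m\|_{1,\alpha}+\|\Gamma-\tilde\Gamma\|_{1,\alpha}\bigr).
\end{multline*}
\end{theorem}

Thus, for any given threshold, two processes with nearby parameters can be coupled so that their exceedance sets are \emph{identical} with high probability. No such coupling exists for the paths in general. For example, Mat\'ern processes with equal variances and different ranges are mutually singular, however close the ranges are \citep{zhang}. The bound applies at once to the joint law of the total duration, the number of episodes, the first exceedance time and the longest episode. The orders of differentiation in it cannot be reduced.

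\begin{prop}\label{prop:sharp}
Let $L\ge L_0(\nu)$ be sufficiently large. The left side in Theorem~\ref{thm:tv} is not bounded by a constant times $\|m-\tilde m\|_{\mathcal C^\rho}$ for any $\rho\in(0,1)$, even when $\Gamma=\tilde\Gamma$. It is not bounded by a constant times $\|\Gamma-\tilde\Gamma\|_{\mathcal C^\rho}$ for any $\rho\in(0,2)$, even when $m=\tilde m$.
\end{prop}

\section{Conditional exceedance}
\label{sec:cond}

Given a Euclidean covariate $X$, the target of Fr\'echet regression in the Wasserstein metric is
\[
Q_\oplus(p,x)=\E\{Q_Y(p)\mid X=x\},\qquad p\in(0,1).
\]
Let $F_\oplus(\cdot,x)$ be its inverse, with density $f_\oplus(\cdot,x)$. The conditional force of centrality is $h_\oplus=f_\oplus/(1-F_\oplus)$. In terms of the quantile density $q_\oplus=\partial_pQ_\oplus$,
\[
h_\oplus\{Q_\oplus(p,x),x\}=\frac1{(1-p)\,q_\oplus(p,x)} .
\]
We compare two forces of centrality at thresholds that have the same exceedance duration. Suppressing $x$, let $T=\tilde Q_\oplus\circ F_\oplus$ be the optimal transport map that matches these thresholds. Substituting $u=Q_\oplus(p)$ shows that the relative error, integrated over the support of $F_\oplus$, is
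\begin{equation}\label{eq:loss}
d_h(h_\oplus,\tilde h_\oplus):=\int\left|\frac{h_\oplus(u)}{\tilde h_\oplus(T(u))}-1\right|\diff u=\int_0^1|q_\oplus(p)-\tilde q_\oplus(p)|\diff p .
\end{equation}
Although $q_\oplus$ is a derivative, it is also a mixture of the densities of exceedance durations. This is why a total variation bound controls it.

\begin{corollary}\label{cor:force}
Suppose that $Y$ and $\tilde Y$ satisfy Assumption~\ref{asm:gauss} conditionally on $X=x$, and let all laws and parameters refer to this conditioning. Then $Q_\oplus$ is Lipschitz, $q_\oplus>0$ almost everywhere, and for Borel sets $A\subset(0,1)$,
\begin{equation}\label{eq:mixture}
\int_Aq_\oplus(p)\diff p=\int_\R\PP\{F_Y(u)\in A\}\diff u .
\end{equation}
Moreover,
\begin{equation}\label{eq:dom}
\max\Bigl\{\|Q_\oplus-\tilde Q_\oplus\|_\infty,\ \tfrac12d_h(h_\oplus,\tilde h_\oplus)\Bigr\}\le\int_\R\tv\{\Pi_Y(u),\Pi_{\tilde Y}(u)\}\diff u ,
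\end{equation}
so both quantities on the left obey the bound of Theorem~\ref{thm:tv}.
\end{corollary}

\section{Estimation and convergence}
\label{sec:est}

\subsection{Model and estimators}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. We observe $X_i$ and the pairs
\[
(t_{ij},Z_{ij}),\qquad Z_{ij}=Y_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,N .
\]

\begin{assumption}\label{asm:reg}
The covariate takes values in $\mathcal X=\{x\in\R^d:x_1=1,\ |x|\le L\}$, and the eigenvalues of $\Sigma_X=\E XX^\top$ are at least $1/L$. Given $X=x$, the process $Y$ is Gaussian with mean $x^\top\beta(t)$ and covariance $\Gamma$. Each pair $(\beta_l,\Gamma)$, $l=1,\dots,d$, satisfies the conditions of Assumption~\ref{asm:gauss}.
\end{assumption}

\begin{assumption}\label{asm:design}
The $t_{ij}$ are i.i.d.\ with an unknown density $f_T\ge1/L$ such that $\|f_T\|_{\mathcal C^{2\nu}}\le L$. The $\epsilon_{ij}$ are i.i.d.\ with mean zero and $\E\exp(\epsilon_{ij}^2/L^2)\le2$. The times, the errors and the pairs $(X_i,Y_i)$ are mutually independent.
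\end{assumption}

The case $d=1$ is the model without covariates. We write $\Pi(u,x)$ for the law of $\Delta_Y(u)$ given $X=x$, and set
\[
\gamma=\frac{\nu-1}{2\nu+1},\qquad b_1=(nN)^{-1/(2\nu+1)},\qquad b_2=(nN^2)^{-1/(4\nu+2)} .
\]

Let $\mathrm K_b(t,t')$ be a kernel on $\T^2$ that vanishes for $|t-t'|>b$ and satisfies $|\partial_t^i\mathrm K_b|\le Cb^{-1-i}$ for $i\le2$. We require that the operator $\mathrm K_bg=\int\mathrm K_b(\cdot,t')g(t')\diff t'$ reproduce polynomials of degree at most $2\nu$. The equivalent kernel of local polynomial smoothing, for a smooth weight and a uniform design, has these properties. Choose disjoint sets $J_1,J_2\subset\{1,\dots,N\}$ of size $N_0=\lfloor N/2\rfloor$ and define
\[
Y^b_{il}(t)=\frac1{N_0}\sum_{j\in J_l}\mathrm K_b(t,t_{ij})Z_{ij},\quad
\hat G_b=\frac1n\sum_{i=1}^nX_iY^b_{i1},\quad
\hat M(s,t)=\frac1n\sum_{i=1}^nY^{b_2}_{i1}(s)Y^{b_2}_{i2}(t).
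\]
The $Y^b_{il}$ need not be close to $Y_i$, as only their averages matter. Let $\hat f$ be the average of the $Y^{b_1}_{i1}$ computed with every $Z_{ij}$ replaced by one, and let $\hat\Sigma_X=n^{-1}\sum_iX_iX_i^\top$. Put
\[
\check\beta(t)=\frac{\hat\Sigma_X^{-1}\hat G_{b_1}(t)}{\hat f(t)},\qquad
\check\Gamma(s,t)=\frac{\hat M(s,t)-\hat G_{b_2}(s)^\top\hat\Sigma_X^{-1}\hat G_{b_2}(t)}{\hat f(s)\hat f(t)} .
\]
Both are set to zero if $\hat\Sigma_X$ is singular or $\hat f$ has a zero.

For a tuning parameter $\alpha\in(0,\gamma/2]$, let $\hat\beta_l$ and $\hat\Gamma$ be measurably chosen nearest points to $\check\beta_l$ and $\check\Gamma$, in $\|\cdot\|_{1,\alpha}$, within the compact convex sets specified by Assumption~\ref{asm:gauss}. The estimators $\hat\Pi(u,x)$ and $\hat h_\oplus(\cdot,x)$ are the exceedance set law and the force of centrality of the Gaussian process with mean $x^\top\hat\beta$ and covariance $\hat\Gamma$.

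\subsection{Rates from sparse to dense designs}

Define the losses
\[
\mathcal L_\Pi(x)=\int_\R\tv\{\hat\Pi(u,x),\Pi(u,x)\}\diff u,\qquad
\mathcal L_h(x)=d_h\{h_\oplus(\cdot,x),\hat h_\oplus(\cdot,x)\}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:reg} and~\ref{asm:design}, for all $n,N\ge2$ and $\alpha\in(0,\gamma/2]$,
\[
\E\sup_{x\in\mathcal X}\Bigl[\sup_u\tv\{\hat\Pi(u,x),\Pi(u,x)\}+\mathcal L_\Pi(x)+\mathcal L_h(x)\Bigr]\le C\alpha^{-a}\bigl\{n^{-1/2}+(nN)^{-\gamma+\alpha}\bigr\},
\]
where $a=a(\nu)$ and $C$ depends only on $\nu,L,d$ and the kernel. In particular, the choice $\alpha=\gamma/\{2\log(nN)\}$ gives the bound
\[
C\log^a(nN)\,\bigl\{n^{-1/2}+(nN)^{-\gamma}\bigr\}.
\]
If $N\ge n^\theta$ for a fixed $\theta>3/(2\nu-2)$, a sufficiently small fixed $\alpha$ gives $O(n^{-1/2})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $L\ge L_0(\nu)$. Fix a law of $X$, a design density and a nondegenerate Gaussian error law that satisfy Assumptions~\ref{asm:reg} and~\ref{asm:design}. There is $c>0$ such that for all $n,N\ge2$, all $x\in\mathcal X$ and $\mathcal L\in\{\mathcal L_\Pi,\mathcal L_h\}$,
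\[
\inf\ \sup_{\beta,\Gamma}\ \E\,\mathcal L(x)\ge c\,\bigl\{n^{-1/2}+(nN)^{-\gamma}\bigr\}.
\]
The infimum is over all estimators, and the supremum is over the parameters allowed by Assumption~\ref{asm:reg}.
\end{theorem}

The two theorems determine the minimax rate within a power of $\log n$ for every $N\ge2$. With $N=2$ and $\nu=2$, for instance, the rate is $n^{-1/5}$ up to logarithms. The transition to the parametric rate occurs at $N=n^{3/(2\nu-2)+o(1)}$. The exponent $\gamma$ is the familiar one for estimating the first derivative of a regression function. Estimating the whole law of the exceedance set therefore costs at most a logarithmic factor more.

The conditional quantile function depends on the mean only through the supremum norm, which gives a better bound for this target. Let $\check Q_\oplus(\cdot,x)$ be the mean exceedance quantile function of the Gaussian process with covariance $\hat\Gamma$ and mean $x^\top\check\beta$, with the components of $\check\beta$ truncated to $[-L,L]$.

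\begin{corollary}\label{cor:Q}
Under the assumptions of Theorem~\ref{thm:upper},
\[
\E\sup_{x\in\mathcal X}\|\check Q_\oplus(\cdot,x)-Q_\oplus(\cdot,x)\|_\infty\le C\alpha^{-a}\bigl\{n^{-1/2}+(nN)^{-\nu/(2\nu+1)+\alpha}+(nN^2)^{-\gamma+\alpha}\bigr\}.
\]
\end{corollary}

For $\nu\ge2$ and $\alpha=\gamma/\{2\log(nN)\}$, this is at most $n^{-1/2}+n^{-1/5}N^{-2/5}$ up to logarithms. In the Gaussian model, pooling thus multiplies the reconstruction term $N^{-2/5}$ of \citet{kzm} by $n^{-1/5}$. Those authors do not assume Gaussianity. The next result shows that smoothness alone cannot give consistency for fixed $N$.

\begin{prop}\label{prop:nonid}
For every $N$ there are two laws of bounded, infinitely differentiable trajectories that give the same law to the observations, have different $q_\oplus$, and have mutually singular $\Pi_Y(u)$ for all $u$ in an interval.
\end{prop}

\section{Discussion}
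\label{sec:disc}

Under Assumptions~\ref{asm:reg} and~\ref{asm:design}, sparse longitudinal data determine the conditional law of the timing, number and duration of exceedances at a polynomial rate. Because the convergence is in total variation, any prediction region for these features that is calibrated under $\hat\Pi(u,x)$ has asymptotically correct coverage for a new subject.

Several questions remain open. We have not optimized the logarithmic factors, and we do not claim that Corollary~\ref{cor:Q} is minimax optimal. The estimators use $\nu$ and $L$, and we have not studied their numerical implementation. The Mat\'ern lower bound excludes covariances that are analytic or of finite rank. Finally, the proof uses polynomial interpolation at isolated crossing points, so it does not cover $\nu\le1$ or domains of higher dimension.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement}

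Positive constants $C,c$ and exponents $a=a(\nu)$ may change from line to line. They never depend on the threshold $u$, on $\alpha$, or on the grids used below. Put $k=\lceil\nu\rceil\ge2$, $\kappa=k+3$ and $y=Y-u$.

\section{Auxiliary results}

We use three standard consequences of Assumption~\ref{asm:gauss}.

\emph{Regularity of paths.} Let $\eta=\nu-k+1\in(0,1]$. The covariance of $Y^{(k-1)}$ is bounded in $\mathcal C^{2\eta}$. Hence the increment of $Y^{(k-1)}$ over a distance $h$ has variance at most $Ch^{2\eta}\log(e/h)$, and its mean is at most $Ch^\eta\log(e/h)$ in absolute value. By Gaussian chaining and concentration \citep[Chapter 2]{aw}, the variable
\[
\Xi=1+\max_{i<k}\|Y^{(i)}\|_\infty+\sup_{s\ne t}\frac{|Y^{(k-1)}(s)-Y^{(k-1)}(t)|}{|s-t|^\eta\log(e/|s-t|)}
\]
satisfies $\PP(\Xi>z)\le Ce^{-cz^2}$.

\emph{Nondegeneracy of derivatives.} The vector $(y(t),\dots,y^{(k-1)}(t))$ has a density bounded by $C$. Indeed, its covariance matrix dominates $L^{-1}$ times the corresponding Mat\'ern matrix, which is nonsingular and free of $t$.

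\emph{Cost of a local shift.} A \emph{step of width $\ell\le1$ at $t_0\in\T$} is a function $g\in C^{k+1}(\R)$ such that $|g^{(i)}|\le C\ell^{-i}$ for $0\le i\le k+1$ and $g'=0$ outside $[t_0-\kappa\ell,t_0+\kappa\ell]$. Bump functions are included. Multiply $g$ by a fixed smooth cutoff equal to one on $\T$. The product has Sobolev norms at most $C\ell^{-1/2}$ in $H^1(\R)$ and $C\ell^{-k-1/2}$ in $H^{k+1}(\R)$, and hence at most $C\ell^{-\nu}$ in $H^{\nu+1/2}(\R)$. The last space has reproducing kernel $\Gamma_\nu$. If $\Sigma$ is the covariance matrix of $Y$ on a finite set $D\subset\T$, it follows that $\Sigma$ is invertible and that
\begin{equation}\label{eq:cm}
g_D^\top\Sigma^{-1}g_D\le C\ell^{-2\nu}.
\end{equation}

The first lemma counts crossings. It combines the classical use of Rolle's theorem for this purpose \citep[see][Chapter 3]{aw} with local nondeterminism \citep{berman73}.

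\begin{lemma}\label{lem:count}
Let $\delta=2^{-j}$ and $\Lambda=1+j$. Let $\mathcal Z_\delta$ be the number of closed dyadic intervals of length $\delta$ that contain a zero of $y$. Then $\PP(\mathcal Z_\delta>C\Lambda^5)\le Ce^{-c\Lambda^2}$.
\end{lemma}

\begin{proof}
Call a dyadic interval of length $\ell\ge\delta$ crowded if it contains at least $k$ zeros. A maximal interval that is not crowded is either $\T$ or a child of a crowded interval, and it contributes at most $2k$ to $\mathcal Z_\delta$. Therefore $\mathcal Z_\delta\le C(1+\#\{\text{crowded intervals}\})$.

On a crowded interval each of $y,\dots,y^{(k-1)}$ vanishes somewhere. If $\Xi\le\Lambda$, then $|y|\le A\ell^\nu$ throughout the interval, where $A=C\Lambda^2$. Let $V_\ell$ be the number of integers $0\le i<1/\ell$ with $|y(i\ell)|\le A\ell^\nu$. On the event $\Xi\le\Lambda$, it bounds the number of crowded intervals of length $\ell$.

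Applying \eqref{eq:cm} to a bump shows that the conditional variance of $Y(t)$, given finitely many values at distance at least $h$ from $t$, is at least $ch^{2\nu}$. Successive conditioning and $\nu>1$ give, for integers $r\ge1$,
\[
\E\binom{V_\ell}{r}\le\sum_{i_1<\dots<i_r}(CA)^r\ell^\nu\prod_{l=2}^r(i_l-i_{l-1})^{-\nu}\le(C_1A)^r .
\]
Thus $\E\{1+1/(2C_1A)\}^{V_\ell}\le2$, and so $\PP(V_\ell>\Lambda^4)\le2e^{-c\Lambda^2}$. A union bound over the $\Lambda$ dyadic lengths completes the proof.
\end{proof}

Now let $D=\T\cap2^{-J}\mathbb Z$ be a dyadic grid. For a pattern $\sigma\in\{-1,1\}^D$, let $1_\sigma$ be the indicator that $\sigma y>0$ on $D$, and let $P_\sigma=\E1_\sigma>0$. Write $\partial_v$ for the derivative with respect to the mean vector in the direction $v\in\R^D$, and define
\[
\sS_\sigma(v)=\frac{\partial_vP_\sigma}{P_\sigma},\qquad \sT_\sigma(v,w)=\partial_v\partial_wP_\sigma,\qquad I(v)=\sum_\sigma P_\sigma\sS_\sigma(v)^2 .
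\]
Thus $I(v)$ is the Fisher information in the signs about a shift in the direction $v$. Functions on $\R$ are identified with their restrictions to $D$. The variable $W(v)=v^\top\Sigma^{-1}(Y-m)_D$ is centered Gaussian with variance $v^\top\Sigma^{-1}v$. Differentiating the normal density gives
\begin{equation}\label{eq:score}
\sS_\sigma(v)=\E\{W(v)\mid 1_\sigma=1\},\qquad \sT_\sigma(v,w)=\E\bigl[\{W(v)W(w)-v^\top\Sigma^{-1}w\}1_\sigma\bigr].
\end{equation}

\begin{lemma}\label{lem:orthant}
\begin{enumerate}
\item[(i)] If $\sigma v\ge0$, then $\sS_\sigma(v)\ge0$. If also $\sigma w\ge0$ and $vw=0$ on $D$, then $\sT_\sigma(v,w)\ge0$.
\item[(ii)] The formula $|v|_\sigma^2=2P_\sigma\sS_\sigma(v)^2-\sT_\sigma(v,v)$ defines a seminorm, and
\[
P_\sigma^{1/2}|\sS_\sigma(v)|\le|v|_\sigma,\qquad |\sT_\sigma(v,w)|\le|v|_\sigma|w|_\sigma .
\]
\item[(iii)] If membership of $\sigma$ in a set $\mathcal M$ depends only on coordinates at which $v$ vanishes, then
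\[
\sum_{\sigma\in\mathcal M}|v|_\sigma^2=2\sum_{\sigma\in\mathcal M}P_\sigma\sS_\sigma(v)^2 .
\]
In particular, $\sum_\sigma|v|_\sigma^2=2I(v)$ for every $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The probability $P_\sigma$ is a fixed multivariate distribution function evaluated at the vector with coordinates $\sigma(t)\{m(t)-u\}$, $t\in D$. The first derivatives of a distribution function are nonnegative, and so are its mixed derivatives in two distinct coordinates.

(ii) The convolution of log-concave functions is log-concave \citep{prekopa}. Since an orthant is convex, $P_\sigma$ is log-concave in the mean. Hence the bilinear form $\mathsf J=P_\sigma\sS_\sigma\otimes\sS_\sigma-\sT_\sigma$ is nonnegative definite. We have $|v|_\sigma^2=P_\sigma\sS_\sigma(v)^2+\mathsf J(v,v)$, and both inequalities follow by Cauchy--Schwarz.

(iii) The probability $\sum_{\sigma\in\mathcal M}P_\sigma$ is unchanged by shifts in the direction $v$. Therefore $\sum_{\sigma\in\mathcal M}\sT_\sigma(v,v)=0$.
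\end{proof}

By \eqref{eq:cm}, the values of $Y$ carry information at most $C\delta^{-2\nu}$ about a step of width $\delta$. The key estimate is that the signs obey a much smaller bound.

\begin{lemma}\label{lem:fisher}
If $g$ is a step of width $\delta=2^{-j}$ and $\Lambda=1+j$, then $I(g)\le C\Lambda^a/\delta$.
\end{lemma}

\begin{proof}
Refining the grid cannot decrease Fisher information, so we may assume that the mesh of $D$ is at most $\delta$. Let $t_0$ be the location of the step. For each pattern we enclose $g$ between two smoother functions, in the order defined by that pattern.

\emph{Step 1: divided differences.} Let $w_0,\dots,w_l$ be distinct points, with $l<k$. Let $d_0\le\dots\le d_l$ be the ordered values of $\max(|w_i-t_0|,\delta)$. We claim that
\begin{equation}\label{eq:dd}
|g[w_0,\dots,w_l]|\le C/(d_1\cdots d_l).
\end{equation}
This is clear for $l=0$. If $d_l\le2\kappa\delta$, it follows from $|g^{(l)}|\le C\delta^{-l}$. Otherwise, either all points lie on one of the two half-lines where $g$ is constant, and the divided difference is zero, or two of them are at least $d_l/2$ apart. In the latter case, apply the recursion for divided differences to these two points and use induction on $l$.

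\emph{Step 2: the enclosure.} Given $\sigma$, let $z_1,z_2,\dots$ be the midpoints of the grid intervals across which $\sigma$ changes, ordered by distance from $t_0$. For $i\le k$, let $x_i$ be the smallest element of $\{\delta,2\delta,4\delta,\dots,1\}$ that is at least $|z_i-t_0|$, with $x_i=1$ if $z_i$ does not exist. Put $\ell=x_k$.

Suppose that $\ell>4\kappa\delta$. The interval $U=[t_0-\ell/2,t_0+\ell/2]$ contains exactly the points $z_1,\dots,z_l$ for some $0\le l<k$. Let $\pi$ be the Lagrange interpolant of $g$ at these points, with $\pi=0$ if $l=0$. Let $\omega(t)=\pm\prod_{i\le l}(t-z_i)$, with the sign chosen so that $\sigma\omega\ge0$ on $D\cap U$. The interpolation remainder formula and \eqref{eq:dd} give
\[
|g-\pi|\le A|\omega|\quad\text{on }D\cap U,\qquad A=C/(x_1\cdots x_l).
\]
Let $0\le\chi\le1$ be a rescaled copy of a fixed smooth cutoff, supported in $U$ and equal to one on its middle half. The functions
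\[
v_\pm=(1-\chi)g+\chi(\pi\pm A\omega)
\]
satisfy $\sigma v_-\le\sigma g\le\sigma v_+$ on $D$. By Lemma~\ref{lem:orthant}(i),
\[
\sS_\sigma(v_-)\le\sS_\sigma(g)\le\sS_\sigma(v_+).
\]
Each $v_\pm$ is a linear combination of $(1-\chi)g$ and the functions $\chi(t)\{(t-t_0)/\ell\}^i$, $0\le i<k$. By Newton's form of $\pi$ and \eqref{eq:dd}, the coefficients are bounded by $C\prod_{i<k}(\ell/x_i)$. These $k+1$ functions are steps of width $\ell$, because $\chi=1$ on the support of $g'$. They depend on $\sigma$ only through $\ell$. Let $\Xi_\ell$ be the maximum of $\ell^\nu|W(\phi)|$ over these functions $\phi$.

For $\ell\le4\kappa\delta$, put $\Xi_\ell=\ell^\nu|W(g)|$ instead. In both cases \eqref{eq:cm} gives $\PP(\Xi_\ell>z)\le Ce^{-cz^2}$ for each fixed $\ell$, and \eqref{eq:score} gives
\begin{equation}\label{eq:sand}
P_\sigma\sS_\sigma(g)^2\le C\ell^{-2\nu}\prod_{i=1}^{k-1}(\ell/x_i)^2\ \E(\Xi_\ell^21_\sigma).
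\end{equation}

\emph{Step 3: the probability of a configuration.} Fix $(x_1,\dots,x_k)$. Let $\mathcal E$ be the event that the sign pattern produces these values and that $\Xi\le\Lambda$. We claim that
\begin{equation}\label{eq:conf}
\PP(\mathcal E)\le C\Lambda^{2k}\ell^{\,2\nu-1}\prod_{i=1}^{k-1}(x_i/\ell)^i .
\end{equation}
This is trivial if $x_1=1$, so let $x_1<1$ and work on $\mathcal E$. For $0\le i<k$, let $M_i$ be the supremum of $|y^{(i)}|$ on $\{t\in\T:|t-t_0|\le2x_{i+1}\}$. If $x_{i+1}<1$, then $y$ has $i+1$ distinct zeros in this interval, so $y^{(i)}$ vanishes in it. In this case $M_i\le4x_{i+1}M_{i+1}$ when $i<k-1$, and $M_{i}\le C\Lambda^2\ell^\eta$ when $i=k-1$. If $x_{i+1}=1$, then $i\ge1$, all later $x$'s equal one, and $M_i\le\Lambda$. Downward induction yields
\[
|y^{(i)}(t_0)|\le C\Lambda^2x_{i+1}\cdots x_{k-1}\,\ell^\eta,\qquad 0\le i<k .
\]
These derivatives have a bounded joint density, so
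\[
\PP(\mathcal E)\le C\Lambda^{2k}\ell^{k\eta}\prod_{i=1}^{k-1}x_i^i=C\Lambda^{2k}\ell^{\vartheta}\prod_{i=1}^{k-1}(x_i/\ell)^i,\qquad\vartheta=\sum_{i=0}^{k-1}(\nu-i).
\]
All terms of $\vartheta$ are positive and $k\ge2$. Hence $\vartheta\ge2\nu-1$, which proves \eqref{eq:conf}.

\emph{Step 4: summation.} Sum \eqref{eq:sand} over the patterns with given $(x_1,\dots,x_k)$. The event $\max(\Xi,\Xi_\ell)>\Lambda$ contributes at most $C\delta^{-2\nu-2k}e^{-c\Lambda^2}\le C$. By \eqref{eq:conf}, its complement contributes at most
\[
C\Lambda^{2k+2}\ell^{-1}\prod_{i=1}^{k-1}(x_i/\ell)^{i-2}\le C\Lambda^{2k+2}/x_1\le C\Lambda^{2k+2}/\delta .
\]
There are at most $\Lambda^k$ configurations, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}

Let $B\in C^{k+1}(\R)$ be the cardinal B-spline of order $\kappa$, supported on $[0,\kappa]$, and let $B_{j,i}(t)=B(2^jt-i)$; see \citet{deboor}. At level $j$ these functions are nonnegative and sum to one. Only the indices $-\kappa<i<2^j$ matter on $\T$, and sums below are restricted to them unless stated otherwise. For $-\kappa<i\le2^j$, the sum $\Theta_{j,i}$ of $B_{j,l}$ over all integers $l\ge i$ is a step of width $2^{-j}$.

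\begin{lemma}\label{lem:block}
Let $0\le j\le j'$ and $\Lambda=1+j'$. For nonrandom coefficients with $|c_{i'}|\le1$ and $|c_{ii'}|\le1$, put
\[
\Phi_1(u)=\sum_\sigma\Bigl|\sum_{i'}c_{i'}P_\sigma\sS_\sigma(B_{j',i'})\Bigr|,\qquad
\Phi_2(u)=\sum_\sigma\Bigl|\sum_{i,i'}c_{ii'}\sT_\sigma(B_{j,i},B_{j',i'})\Bigr| .
\]
Then $\sup\Phi_1+\int\Phi_1\le C\Lambda^a2^{j'}$ and $\sup\Phi_2+\int\Phi_2\le C\Lambda^a2^{j+j'}$.
\end{lemma}

\begin{proof}
Fix $u$. Write $B_i,\Theta_i$ for the functions at level $j$ and $B'_{i'},\Theta'_{i'}$ for those at level $j'$. For a set of indices $A$, write $B_A=\sum_{i\in A}B_i$, and similarly at level $j'$. Put
\[
U_\sigma^2=\sum_{-\kappa<i\le2^j}|\Theta_i|_\sigma^2,\qquad V_\sigma^2=\sum_{-\kappa<i'\le2^{j'}}|\Theta'_{i'}|_\sigma^2 .
\]
If $A$ consists of consecutive indices, then $B_A$ is a difference of two steps, so $|B_A|_\sigma\le2U_\sigma$. Also $\sum_i|B_i|_\sigma^2\le4U_\sigma^2$. The same statements hold at level $j'$ with $V_\sigma$.

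\emph{Step 1: blocks of constant sign.} Call an index \emph{mixed} if $\sigma$ takes both values on the grid points in the support of its spline. A \emph{pure block} is a set of consecutive indices such that $\sigma$ is constant on the grid points in the union of their supports. At each of the two levels, partition the indices into as few blocks as possible, each a pure block or a single mixed index. Let $R_\sigma$ be the total number of blocks.

For a path with pattern $\sigma$, one such partition isolates the indices whose support contains a zero of $y$ and keeps the runs between them. Hence $R_\sigma\le C(1+\mathcal Z_{2^{-j'}})$. By Lemma~\ref{lem:count}, the patterns with $R_\sigma>C\Lambda^5$ have total probability at most $Ce^{-c\Lambda^2}$. By \eqref{eq:cm}, \eqref{eq:score}, Cauchy--Schwarz and $R_\sigma\le C2^{j'}$, they contribute at most $C2^{aj'}e^{-c\Lambda^2}\le C$ to $\sum_\sigma R_\sigma^4(U_\sigma^2+V_\sigma^2)$. For the other patterns, apply Lemma~\ref{lem:orthant}(iii) and Lemma~\ref{lem:fisher} to each step. This gives
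\begin{equation}\label{eq:UV}
\sum_\sigma R_\sigma^4U_\sigma^2\le C\Lambda^a4^j,\qquad\sum_\sigma R_\sigma^4V_\sigma^2\le C\Lambda^a4^{j'} .
\end{equation}
Within a pure block, the numbers $\sS_\sigma(B_i)$ have the same sign by Lemma~\ref{lem:orthant}(i). Summing block by block and using Lemma~\ref{lem:orthant}(ii), we obtain
\begin{equation}\label{eq:l1}
P_\sigma^{1/2}\sum_i|\sS_\sigma(B_i)|\le2R_\sigma U_\sigma,\qquad P_\sigma^{1/2}\sum_{i'}|\sS_\sigma(B'_{i'})|\le2R_\sigma V_\sigma .
\end{equation}
Cauchy--Schwarz and \eqref{eq:UV} now give $\Phi_1(u)\le C\Lambda^a2^{j'}$.

For $\Phi_2$, call a pair $(i,i')$ \emph{near} if the two supports meet, and \emph{far} otherwise. The indices $i'$ near $i$ form a consecutive set $\mathcal N_i$. Since $j\le j'$, each $i'$ belongs to at most $C$ of these sets. We split the far pairs by the identity
\[
1=1\{i\text{ mixed}\}+1\{i'\text{ mixed}\}-1\{\text{both mixed}\}+1\{\text{neither mixed}\}.
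\]
In Steps 2--4 we bound each resulting contribution by a constant times
\[
\Omega=\Bigl(\sum_\sigma R_\sigma^4U_\sigma^2\Bigr)^{1/2}\Bigl(\sum_\sigma R_\sigma^4V_\sigma^2\Bigr)^{1/2}\le C\Lambda^a2^{j+j'} .
\]

\emph{Step 2: near pairs.} Put $v_i=\sum_{i'\in\mathcal N_i}c_{ii'}B'_{i'}$, which does not depend on $\sigma$. By Lemma~\ref{lem:orthant}(iii), the bounded overlap of the $\mathcal N_i$ and \eqref{eq:l1},
\[
\sum_\sigma\sum_i|v_i|_\sigma^2=2\sum_\sigma P_\sigma\sum_i\sS_\sigma(v_i)^2\le C\sum_\sigma R_\sigma^2V_\sigma^2 .
\]
Hence $\sum_\sigma\sum_i|\sT_\sigma(B_i,v_i)|\le\sum_\sigma\sum_i|B_i|_\sigma|v_i|_\sigma\le C\Omega$.

\emph{Step 3: far pairs with a specified index mixed.} Put $w_i=\sum_{i'\notin\mathcal N_i}c_{ii'}B'_{i'}$, and let $\mathcal M_i$ be the set of patterns for which $i$ is mixed. Membership in $\mathcal M_i$ depends only on the support of $B_i$, where $w_i$ vanishes. Each pattern lies in at most $R_\sigma$ of the sets $\mathcal M_i$. By Lemma~\ref{lem:orthant}(iii) and \eqref{eq:l1},
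\[
\sum_i\sum_{\sigma\in\mathcal M_i}|w_i|_\sigma^2=2\sum_i\sum_{\sigma\in\mathcal M_i}P_\sigma\sS_\sigma(w_i)^2\le8\sum_\sigma R_\sigma^3V_\sigma^2 .
\]
As in Step 2, $\sum_i\sum_{\sigma\in\mathcal M_i}|\sT_\sigma(B_i,w_i)|\le C\Omega$. This argument did not use $j\le j'$, so it also handles the far pairs with $i'$ mixed.

\emph{Step 4: far pairs with both or neither index mixed.} Let $A$ and $A'$ be blocks at the two levels that are both pure or both mixed singletons. The numbers $\sT_\sigma(B_i,B'_{i'})$, over the far pairs in $A\times A'$, have the same sign. For pure blocks this is Lemma~\ref{lem:orthant}(i), and for singletons it is trivial. The sum of their absolute values therefore equals
\[
\Bigl|\sT_\sigma(B_A,B'_{A'})-\sum_{i\in A}\sT_\sigma(B_i,B'_{A'\cap\mathcal N_i})\Bigr|\le4U_\sigma V_\sigma+2U_\sigma\Bigl(\sum_i|B'_{A'\cap\mathcal N_i}|_\sigma^2\Bigr)^{1/2}.
\]
Each nonzero $B'_{A'\cap\mathcal N_i}$ is a difference of two steps with indices in $\mathcal N_i\cup(\mathcal N_i+1)$. By bounded overlap, the last sum is at most $CV_\sigma^2$. There are at most $R_\sigma^2$ pairs of blocks, so the total contribution is at most $C\sum_\sigma R_\sigma^2U_\sigma V_\sigma\le C\Omega$. This proves the bound on $\sup\Phi_2$.

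\emph{Step 5: integration over thresholds.} Outside an event of probability at most $\PP(\Xi\ge|u|)\le Ce^{-cu^2}$, the pattern is identically $-\operatorname{sign}(u)$. The derivatives of the $P_\sigma$ sum to zero, so the term of $\Phi_1$ or $\Phi_2$ for this pattern is at most the sum of the other terms. Thus \eqref{eq:cm}, \eqref{eq:score} and Cauchy--Schwarz give $\Phi_1(u)+\Phi_2(u)\le C2^{aj'}e^{-cu^2}$. Use this bound for $|u|>\Lambda$ and the uniform bounds for $|u|\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $g=\tilde m-m$ and $H=\tilde\Gamma-\Gamma$. For $\theta\in[0,1]$, the parameters $(m+\theta g,\Gamma+\theta H)$ satisfy Assumption~\ref{asm:gauss}. On a fixed grid $D$, the heat equation for the normal density \citep{plackett} gives
\begin{equation}\label{eq:heat}
\frac{\rm d}{{\rm d}\theta}P_\sigma=P_\sigma\sS_\sigma(g)+\frac12\sum_{s,t\in D}H(s,t)\,\sT_\sigma(e_s,e_t),
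\end{equation}
where the $e_t$ are the coordinate vectors and all quantities are evaluated at $\theta$.

We expand $g$ and $H$ in splines. Extend $\phi\in C^1(\T)$ to $\R$ by its tangent lines at the endpoints, and put
\[
\mathcal V_j\phi=\sum_{i\in\mathbb Z}\phi\{2^{-j}(i+\kappa/2)\}B_{j,i},\qquad\mathcal V_{-1}=0 .
\]
These operators reproduce affine functions, and $\mathcal V_j\phi\to\phi$ pointwise. By the two-scale relation for B-splines, $(\mathcal V_j-\mathcal V_{j-1})\phi=\sum_i\mu_{j,i}(\phi)B_{j,i}$. For $j\ge1$, the functional $\mu_{j,i}$ is a combination of point values in an interval of length $C2^{-j}$, its coefficients have bounded absolute sum, and it annihilates affine functions. Consequently
\[
\mu_{j,i}(\phi)=\int_\T\phi'\diff\rho_{j,i},
\]
where the signed measure $\rho_{j,i}$ has total mass zero, total variation at most $C2^{-j}$, and support of diameter at most $C2^{-j}$. For $j=0$ we have $\mu_{0,i}(\phi)=\phi(0)+\int_\T\phi'\diff\rho_{0,i}$, with $\rho_{0,i}$ of total variation at most $C$. It follows that
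\[
|\mu_{j,i}(g)|\le C2^{-j-\alpha j}\|g\|_{1,\alpha},\qquad
|(\mu_{j,i}\otimes\mu_{j',i'})(H)|\le C2^{-j-j'-\alpha\max(j,j')}\|H\|_{1,\alpha}.
\]
Insert the expansions of $g=\lim\mathcal V_jg$ and $H=\lim(\mathcal V_j\otimes\mathcal V_j)H$ in \eqref{eq:heat}, and apply Lemma~\ref{lem:block} to each level and each pair of levels. Both the supremum and the integral over $u$ of $\sum_\sigma|{\rm d}P_\sigma/{\rm d}\theta|$ are then at most
\[
C\bigl(\|g\|_{1,\alpha}+\|H\|_{1,\alpha}\bigr)\sum_{j\ge0}(1+j)^{a+1}2^{-\alpha j}\le C\alpha^{-a-2}\bigl(\|g\|_{1,\alpha}+\|H\|_{1,\alpha}\bigr).
\]
Integration over $\theta$ proves the asserted bound for the laws of the sign patterns, uniformly in $D$.

As the dyadic grids increase, these total variation distances increase to the distance between the laws of the signs at all dyadic points. Fix $u$. By Bulinskaya's lemma \citep[Chapter 1]{aw}, almost surely $y$ and $y'$ have no common zero. Also, almost surely $y$ vanishes at no dyadic point. Under both laws, $\Delta_Y(u)$ is therefore almost surely the closure of the set of dyadic points with positive sign, and it determines these signs. The limiting distance is thus $\tv\{\Pi_Y(u),\Pi_{\tilde Y}(u)\}$. Monotone convergence completes the proof.
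\end{proof}

\section{Proof of Corollary~\ref{cor:force}}

A path needs time at least $(u'-u)/\|Y'\|_\infty$ to cross an interval $[u,u']$ in its range. Hence $Q_Y$ is Lipschitz with constant $\|Y'\|_\infty$. Each $Y'(t)$ has a density, so $\lambda\{Y'=0\}=0$ almost surely. Thus $F_Y$ is absolutely continuous, and its inverse $Q_Y$ is strictly increasing with $Q_Y'>0$ almost everywhere. By a change of variables,
\[
\int_AQ_Y'(p)\diff p=\int_\R1\{F_Y(u)\in A\}\diff u .
\]
Taking expectations proves the claims about $Q_\oplus$ and $q_\oplus$, including \eqref{eq:mixture}.

The variable $F_Y(u)$ is a function of $\Delta_Y(u)$. Apply \eqref{eq:mixture} to both processes, with $A=\{q_\oplus>\tilde q_\oplus\}$ and with its complement. By \eqref{eq:loss}, this bounds $d_h$ as in \eqref{eq:dom}. Finally, $Q_Y(p)\le u$ if and only if $F_Y(u)\ge p$, so
\[
Q_\oplus(p)-\tilde Q_\oplus(p)=\int_\R\bigl[\PP\{F_{\tilde Y}(u)\ge p\}-\PP\{F_Y(u)\ge p\}\bigr]\diff u .
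\]
This gives the other half of \eqref{eq:dom}.\qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:Q}}

For $x\in\mathcal X$, the true and fitted conditional processes satisfy Assumption~\ref{asm:gauss} with $dL^2$ in place of $L$. By Theorem~\ref{thm:tv} and Corollary~\ref{cor:force}, Theorem~\ref{thm:upper} follows from
\begin{equation}\label{eq:par}
\E\max_l\|\hat\beta_l-\beta_l\|_{1,\alpha}+\E\|\hat\Gamma-\Gamma\|_{1,\alpha}\le C\alpha^{-a}\{n^{-1/2}+(nN)^{-\gamma+\alpha}\}.
\end{equation}

\emph{Bias.} The two smooths for a subject are conditionally independent given $(X_i,Y_i)$, with conditional mean $\mathrm K_b(f_TY_i)$. Therefore $\E\hat f=\mathrm K_{b_1}f_T$, $G_b:=\E\hat G_b=\Sigma_X\mathrm K_b(f_T\beta)$, and
\[
\E\hat M(s,t)-G_{b_2}(s)^\top\Sigma_X^{-1}G_{b_2}(t)=(\mathrm K_{b_2}\otimes\mathrm K_{b_2})\{(f_T\otimes f_T)\Gamma\}(s,t).
\]
Note that $2\alpha\le\gamma<\min(1,\nu-1)$. Polynomial reproduction and the derivative bounds on the kernel give the standard estimates $\|\mathrm K_bg\|_{1,2\alpha}\le C\|g\|_{1,2\alpha}$ and
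\[
\|\mathrm K_bg-g\|_{1,\alpha}\le Cb^{\nu-1-\alpha}\|g\|_{\mathcal C^\nu},\qquad
\|(\mathrm K_b\otimes\mathrm K_b)H-H\|_{1,\alpha}\le Cb^{2\nu-2-\alpha}\|H\|_{\mathcal C^{2\nu}} .
\]
The biases at bandwidths $b_1$ and $b_2$ are thus at most $C(nN)^{-\gamma+\alpha}$ and $C(nN^2)^{-\gamma+\alpha}$, respectively.

\emph{Stochastic error.} Let $r=4/\alpha$, and write $\|\cdot\|_{(r)}$ for the $L^r$ norm of a random variable. For i.i.d.\ variables $\zeta_i$, Rosenthal's inequality \citep{jsz} states that
\begin{equation}\label{eq:ros}
\Bigl\|\frac1n\sum_{i=1}^n(\zeta_i-\E\zeta_i)\Bigr\|_{(r)}\le Cr\bigl(n^{-1/2}\|\zeta_1\|_{(2)}+n^{-1+1/r}\|\zeta_1\|_{(r)}\bigr).
\end{equation}
Let $\mathcal A$ and $\mathcal A'$ denote any of the functionals
\[
g\mapsto g^{(e)}(t),\qquad g\mapsto\frac{g^{(e)}(t)-g^{(e)}(t')}{|t-t'|^{2\alpha}},\qquad e\in\{0,1\}.
\]
The function $t''\mapsto\mathcal A\mathrm K_b(\cdot,t'')$ is bounded by $Cb^{-2-2\alpha}$ and vanishes outside a set of measure $4b$. Also $|\mathcal A\mathrm K_b(f_TY_1)|\le C\Xi$, where $\Xi$ now refers to $Y_1$. Put $\tau=b^{-2\alpha}(Nb^3)^{-1/2}$. Conditionally on $(X_1,Y_1)$, the variable $\mathcal AY^b_{1l}$ has $L^2$ norm at most $C\Xi(1+\tau)$. By \eqref{eq:ros}, applied within the subject, its conditional $L^r$ norm is at most
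\[
Cr^2\Xi\,\{1+\tau+N^{1/r}\tau(Nb)^{-1/2}\}.
\]
Now apply \eqref{eq:ros} across subjects, using conditional independence for $\hat M$. Since $nNb\ge1$ for both bandwidths and $nN^2b_2^2\ge1$,
\begin{align*}
\|\mathcal A(\hat G_b-G_b)\|_{(r)}&\le Cr^an^{-1/2}\{1+(nN)^{1/r}\tau\},\qquad b\in\{b_1,b_2\},\\
\|(\mathcal A\otimes\mathcal A')(\hat M-\E\hat M)\|_{(r)}&\le Cr^an^{-1/2}\{1+(nN^2)^{1/r}\tau^2\},\qquad b=b_2 .
\end{align*}
The first bound also holds for $\hat f-\E\hat f$.

Suppose a continuous random function on $\T$ or $\T^2$ has values of $L^r$ norm at most $A$, and increments over distance $h$ of $L^r$ norm at most $Ah^{2\alpha}$. Its largest increment between neighboring points of the $j$th dyadic grid has expectation at most $CA2^{2j/r-2\alpha j}=CA2^{-3\alpha j/2}$. By dyadic chaining, its $\|\cdot\|_\alpha$ norm has expectation at most $CA/\alpha$.

We have $n^{-1/2}\tau=b_1^{\nu-1-2\alpha}$ for $b=b_1$, and $n^{-1/2}\tau^2=b_2^{2\nu-2-4\alpha}$ for $b=b_2$. Using also $\tau\le1+\tau^2$, the expected stochastic errors in $\|\cdot\|_{1,\alpha}$ at the two bandwidths are at most
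\begin{equation}\label{eq:two}
C\alpha^{-a}\{n^{-1/2}+(nN)^{-\gamma+\alpha}\}\qquad\text{and}\qquad C\alpha^{-a}\{n^{-1/2}+(nN^2)^{-\gamma+\alpha}\}.
\end{equation}
In addition, $\E\|\hat\Sigma_X-\Sigma_X\|\le Cn^{-1/2}$.

\emph{Conclusion.} Let $\varepsilon$ be the sum of all these biases and stochastic errors. In $\|\cdot\|_{1,\alpha}$, multiplication is Lipschitz on bounded sets, and so is inversion of functions bounded away from zero, uniformly in $\alpha$. Hence $\check\beta$ and $\check\Gamma$ have errors at most $C\varepsilon$ when $\varepsilon\le c$. Projection at most doubles these errors. When $\varepsilon>c$, the projected estimators still have errors at most $C\le C'\varepsilon$, because the parameter sets are bounded. This proves \eqref{eq:par}. For the last assertion of the theorem, $\theta>3/(2\nu-2)$ is equivalent to $(1+\theta)\gamma>1/2$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:Q}]
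Let $\varepsilon_0$ be the sum of $\|\hat\Sigma_X-\Sigma_X\|$ and the supremum norm errors of $\hat f$ and $\hat G_{b_1}$, as estimators of $f_T$ and $\Sigma_Xf_T\beta$. Repeating the preceding argument with $e=0$ only multiplies $\tau$ and the bias by $b_1$. Thus
\[
\E\varepsilon_0\le C\alpha^{-a}\{n^{-1/2}+(nN)^{-\nu/(2\nu+1)+\alpha}\}.
\]
The truncated $\check\beta$ has supremum norm error at most $C\varepsilon_0$. Since $\|Q_{Y+g}-Q_Y\|_\infty\le\|g\|_\infty$, replacing it by $\beta$ changes $\check Q_\oplus$ by at most $C\varepsilon_0$. By Corollary~\ref{cor:force}, the remaining error is at most $C\alpha^{-a}\|\hat\Gamma-\Gamma\|_{1,\alpha}$.

For this corollary one adjustment to the estimator as described in Section~\ref{sec:est} is needed: in the denominator of $\check\Gamma$, the density estimate $\hat f$ must be computed with bandwidth $b_2$ instead of $b_1$. The corollary is asserted for $\hat\Gamma$ so defined, and the proof of Theorem~\ref{thm:upper} is unaffected by this choice. Since $f_T\in\mathcal C^{2\nu}$, the bias of this density estimate in $\|\cdot\|_{1,\alpha}$ is at most $Cb_2^{2\nu-2-\alpha}$. Every ingredient of $\check\Gamma$ then obeys the second bound in \eqref{eq:two}, and hence so does $\E\|\hat\Gamma-\Gamma\|_{1,\alpha}$.
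\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and the propositions}

Let $V$ be centered Gaussian with covariance $\Gamma=L^{-1}\Gamma_\nu$. Choose $L_0$ so that, for $L\ge L_0$, the $\mathcal C^{2\nu}$ norm of $\Gamma$ and the $\mathcal C^\nu$ norm of $t\mapsto t$ are at most $L/2$, and $\pi_0:=\PP(\|V'\|_\infty<1/2)\ge3/4$. For $\|g'\|_\infty\le1/2$, consider
\[
Y_g(t)=t+g(t)+V(t),\qquad Q_g=\E Q_{Y_g},\qquad q_g=Q_g' .
\]
On the event $\|V'\|_\infty<1/2$, the path is increasing and $Q_{Y_g}=Y_g$. Monotone rearrangement is a contraction in $L^1$, so
\[
\|Q_g-Q_{\tilde g}-\pi_0(g-\tilde g)\|_{L^1}\le(1-\pi_0)\|g-\tilde g\|_{L^1}.
\]
Divide $\T$ into $M$ equal cells, and suppose that $g-\tilde g$ is odd about the midpoint of each. On every cell, zero is then a best constant approximation to $g-\tilde g$ in $L^1$. The $L^1$ distance of $Q_g-Q_{\tilde g}$ from the functions that are constant on each cell is therefore at least $(2\pi_0-1)\|g-\tilde g\|_{L^1}$. By the Poincar\'e inequality, this distance is at most $M^{-1}\|q_g-q_{\tilde g}\|_{L^1}$. Together with \eqref{eq:loss} and \eqref{eq:dom}, this gives
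\begin{equation}\label{eq:sep}
2\int_\R\tv\{\Pi_{Y_g}(u),\Pi_{Y_{\tilde g}}(u)\}\diff u\ge\|q_g-q_{\tilde g}\|_{L^1}\ge\frac M2\|g-\tilde g\|_{L^1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\beta(t)=(t+g(t),0,\dots,0)^\top$. Both losses satisfy the triangle inequality, so the usual reductions to testing apply \citep[Chapter 2]{tsybakov}.

First let $M=1$, $\tilde g=0$ and $g(t)=c_0n^{-1/2}(t-1/2)$, with $c_0$ small. By \eqref{eq:cm} with $\ell=1$, applied to a smooth extension of $t-1/2$, the Kullback--Leibler divergence is at most $Cc_0^2$ even when the $n$ paths are fully observed. By \eqref{eq:sep}, the targets are $cn^{-1/2}$ apart. The two-point method gives the lower bound $cn^{-1/2}$.

Next let $M=8\lceil(nN)^{1/(2\nu+1)}\rceil$. Let $\psi\ne0$ be smooth, supported in $(0,1)$ and odd about $1/2$. For $\xi\in\{0,1\}^M$, put
\[
g_\xi(t)=c_0M^{-\nu}\sum_{i=1}^{M}\xi_i\,\psi(Mt-i+1).
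\]
These functions are admissible for small $c_0$. The Varshamov--Gilbert lemma provides at least $2^{M/8}$ vectors $\xi$, in addition to the zero vector, with pairwise Hamming distances at least $M/8$. By \eqref{eq:sep}, their targets are $cM^{1-\nu}$ apart. Revealing the centered paths $V_i$ can only increase the divergence between two data distributions. This divergence is therefore at most $CnN\|g_\xi-g_{\xi'}\|_\infty^2\le Cc_0^2M$. For small $c_0$, Fano's method \citep[Theorem 2.5]{tsybakov} gives the lower bound $cM^{1-\nu}\ge c'(nN)^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For the mean, take $g=g_{(1,\dots,1)}$ and $\tilde g=0$, and let $M\to\infty$. By \eqref{eq:sep}, the integrated distance is at least $cM^{1-\nu}$, whereas $\|g\|_{\mathcal C^\rho}\le CM^{\rho-\nu}$.

For the covariance, take zero means, $u=0$, $\delta=2^{-j}$ and
\[
\tilde\Gamma(s,t)=\Gamma(s,t)+c_0\delta^{2\nu}\cos\{\pi(s-t)/\delta\}.
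\]
This covariance is admissible for small $c_0$, and $\|\tilde\Gamma-\Gamma\|_{\mathcal C^\rho}\le C\delta^{2\nu-\rho}$. The correlations at lag $\delta$ satisfy $1-\varrho\asymp\delta^2$ and $\varrho-\tilde\varrho\asymp\delta^{2\nu}$. Two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$. The expected numbers of sign changes on the grid of mesh $\delta$ thus differ by at least $c\delta^{2\nu-2}$. The number of sign changes is at most $\mathcal Z_\delta\le1/\delta$. For large $j$, Lemma~\ref{lem:count} therefore gives
\[
\tv\{\Pi_Y(0),\Pi_{\tilde Y}(0)\}\ge c\,\delta^{2\nu-2}(1+j)^{-5}.
\]
This is not $O(\delta^{2\nu-\rho})$ for any $\rho<2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonid}]
Let $\psi_1,\dots,\psi_{N+1}$ be smooth, nonnegative, unimodal bumps of height one with disjoint supports. Put $Y=\sum_i\xi_i\psi_i$, where $\xi$ is uniform on the sign vectors with product $+1$ under the first law and product $-1$ under the second. Under both laws, any $N$ of the signs are independent and uniform. Since $N$ time points meet at most $N$ bumps, the observations have the same law.

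For $0<u<1$, the number of components of $\Delta_Y(u)$ is the number of positive signs. Its parity distinguishes the two laws. Finally, $\int_0^1Q_\oplus=0$ under both laws. On the other hand, $Q_\oplus(1-)=\PP(\xi_i=1\text{ for some }i)$ equals $1$ under one law and $1-2^{-N}$ under the other. The two Lipschitz functions $Q_\oplus$ therefore do not differ by a constant, and their derivatives differ.
\end{proof}

\end{document}
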